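# Worst-case and best-case conditional value-at-risk and conditional expected shortfall for two risks based on marginal and correlation information

Claude

*Autonomous unpublished manuscript*

**Public summary**

- For two risks with given continuous marginals, the copulas under which the VaR or CoVaR of a continuous increasing aggregate reaches a given value have an explicit greatest element.
- This leads to sharp VaR and CoVaR bounds for every value of Kendall's tau, and for every Pearson or Spearman correlation above an explicit threshold.
- Sharp bounds on the CoES of one risk given the other are obtained for every attainable Pearson correlation.

**Abstract:** We consider two risks whose continuous marginal distributions and one correlation coefficient are known. For a continuous increasing function of the risks, such as their sum, we find the largest and the smallest value-at-risk (VaR) and conditional value-at-risk (CoVaR), together with extremal copulas. The solution covers every value of Kendall's tau. For the Pearson and Spearman correlations it covers every value above an explicit threshold, and every value if the coefficient is only bounded from below. The main tool is a greatest copula built from the $\ell^1$-distance to a lower set. Under finite variances, we also find the largest and the smallest conditional expected shortfall (CoES) of one risk given distress of the other, for every attainable Pearson correlation.

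**Keywords:** conditional value-at-risk; conditional expected shortfall; dependence uncertainty; Makarov bounds; Kendall's tau

**2020 Mathematics Subject Classification:** 91G70; 62H05; 60E15

## 1 Introduction

A risk manager usually knows much more about individual losses than about their dependence. The distributions of the loss $X$ of an institution and of the loss $Y$ of the rest of the system can be estimated separately, while their joint behavior is often summarized by one correlation coefficient. It is then important to know what these data imply about the tail of the total loss $S$.

Two standard measures of systemic risk go back to Adrian and Brunnermeier [1]. With the distress event of Girardi and Ergün [2], they are

$$\mathrm{CoVaR}_{\alpha,\beta}(S|X)=\inf\{s:\mathbb P(S\le s\mid X\ge \mathrm{VaR}_\alpha(X))>\beta\} \tag{1}$$

and

$$\mathrm{CoES}_{\alpha,\beta}(S|X)=\frac1{1-\beta}\int_\beta^1\mathrm{CoVaR}_{\alpha,t}(S|X)\,\mathrm dt. \tag{2}$$

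Mao, Zhao and Wu [3] found the worst cases of (1) and (2) when the means, the variances and a positive correlation are given. They also proposed a general method [3, Section 2.2], whose first step is to fix the marginals and optimize over the admissible copulas. They carried out this step when the admissible copulas have a pointwise greatest element. A prescribed correlation is outside this case, because two distinct copulas with the same Pearson correlation are never ordered.

For $\alpha=0$, this first step asks for the range of $\mathrm{VaR}_\beta(X+Y)$ given the marginals and a correlation. Without the correlation, it was solved by Makarov [4] and Rüschendorf [5]. Refs. [6, 7] allow a pointwise lower bound on the copula. The usual way to use a correlation, as in Kaas et al. [8], is to convert it into such a pointwise bound [9]. This enlarges the set of models, and Section 4 shows that the result is not sharp even for uniform marginals.

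Bernard et al. [10] identified an interval of correlations on which the bounds of Refs. [4, 5] do not improve. Ref. [11] treats an upper bound on the variance of the sum. Refs. [12, 13] study how much tail risk weak dependence can conceal, and Ref. [14] bounds the marginal expected shortfall under marginal and factor information. To our knowledge, sharp bounds for general marginals have not been available in the cases where the correlation matters.

Our approach is to exchange the objective and the constraint. The copulas that share a correlation are unordered, but the copulas under which CoVaR reaches a given value do have a greatest element. For two risks with continuous marginals and a continuous increasing aggregate $S$, we obtain the following results.

1. The greatest element is given by a formula (Theorem 3.1).
2. A least element need not exist, but the same formula determines the least value of Kendall's tau (Theorem 3.2).
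3. The sharp upper and lower bounds on VaR and CoVaR follow for every value of Kendall's tau, and for all Pearson and Spearman correlations above an explicit threshold (Theorem 3.3).
4. For $S=Y$ and finite variances, the sharp bounds on CoES are found for every attainable Pearson correlation (Theorem 3.4).

Some ingredients are known. The function in Lemma 3.1 has the form of an improved Fréchet bound, and Tankov [15] proved that such a bound is a copula when the values of a copula are prescribed on a decreasing set. Up to a reflection, the nontrivial block of our greatest copula is the extremal coupling of ordered random variables of Arnold et al. [16] and Nutz and Wang [17]. In those two papers the constraint holds almost surely, whereas we only bound its probability. The proof of Theorem 3.2 uses the continuous form of an inequality of Diaconis and Graham [18].

## 2 Preliminaries

Throughout, $X\sim F$ and $Y\sim G$, where $F$ and $G$ are continuous, and $S=\psi(X,Y)$, where $\psi:\mathbb R^2\to\mathbb R$ is continuous and increasing in each argument. "Increasing" is meant in the weak sense. The left and right quantile functions of $F$ are $F^{-1}$ and $F^{-1+}$. We put $U=F(X)$ and $V=G(Y)$, fix $\alpha\in[0,1)$ and $\beta\in(0,1)$, and write

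$$\nu=\alpha+\beta(1-\alpha).$$

Up to a null set, the distress event is $A=\{U>\alpha\}$. For $\alpha=0$ there is no conditioning, so all results on CoVaR include VaR. We write $\mathrm{CoVaR}^-$ for the left version of (1), with $\ge\beta$ in place of $>\beta$. As usual, the right version is maximized and the left version is minimized.

### 2.1 Copula

The copula $C$ of $(X,Y)$ is the distribution function of $(U,V)$, and $\mu_C$ denotes the corresponding measure. Copulas form a convex set that is compact in the uniform norm, and uniform convergence of copulas is equivalent to weak convergence of their measures. Every copula lies between $C^C(u,v)=(u+v-1)_+$ and $C^M(u,v)=\min\{u,v\}$; see Ref. [19].

We use the Fréchet–Hoeffding inequalities in the following form. Among finite measures on the plane with two given marginals, the comonotone one has the largest distribution function and product moment, and the countermonotone one has the smallest.

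A measure on $[0,1]^2$ is *substochastic* if both its marginals are bounded above by Lebesgue measure. Its distribution function is then 1-Lipschitz in each argument. A set $N\subseteq(0,1)^2$ is a *lower set* if $(a,b)\in N$ implies $(0,a]\times(0,b]\subseteq N$. An open lower set is the countable union of these rectangles over its rational points. For an open lower set $N$, let

$$\mathcal C(N,\nu)=\{C:\mu_C(N)\le\nu\}.$$

This set is convex, and it is compact by the portmanteau theorem.

We denote by $C^\nu$ the copula under which $V=\nu-U$ on $\{U<\nu\}$ and $V=1+\nu-U$ on $\{U>\nu\}$.

### 2.2 Worst-case and best-case systemic risk measures

A *correlation functional* is a continuous real function $\kappa$ on the set of copulas such that $C_1\le C_2$ implies $\kappa(C_1)\le\kappa(C_2)$. Spearman's rho and Kendall's tau,

$$\tau(C)=4\int C\,\mathrm d\mu_C-1,$$

are correlation functionals [19, Section 5.1]. If $F$ and $G$ have finite variances $\sigma_1^2$ and $\sigma_2^2$, then so is the Pearson correlation, by Hoeffding's formula

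$$\rho(C)=\frac1{\sigma_1\sigma_2}\iint\big(C(F(x),G(y))-F(x)G(y)\big)\,\mathrm dx\,\mathrm dy$$

and dominated convergence. For $r\in[\kappa(C^C),\kappa(C^M)]$, we study

$$\max_{\kappa(C)=r}\mathrm{CoVaR}^C_{\alpha,\beta}(S|X)\quad\text{and}\quad\min_{\kappa(C)=r}\mathrm{CoVaR}^{-,C}_{\alpha,\beta}(S|X). \tag{3}$$

For $s\in\mathbb R$, define the following subsets of $(0,1)^2$:

$$\begin{aligned}
N_s&=\{(a,b):a<\alpha\ \text{ or }\ \psi(F^{-1+}(a),G^{-1+}(b))<s\},\\
E_s&=\{(a,b):a>\alpha\ \text{ and }\ \psi(F^{-1}(a),G^{-1}(b))>s\},\\
\widehat E_s&=\{(1-a,1-b):(a,b)\in E_s\}.
\end{aligned}$$

Let $\widehat C(u,v)=u+v-1+C(1-u,1-v)$ be the copula of $(1-U,1-V)$. The map $C\mapsto\widehat C$ is an involution that preserves the pointwise order and Kendall's tau.

**Proposition 2.1.** The sets $N_s$ and $\widehat E_s$ are open lower sets, and

$$\mathrm{CoVaR}^C_{\alpha,\beta}(S|X)\ge s\iff C\in\mathcal C(N_s,\nu),$$

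$$\mathrm{CoVaR}^{-,C}_{\alpha,\beta}(S|X)\le s\iff \widehat C\in\mathcal C(\widehat E_s,1-\nu).$$

**Proof.** Right quantile functions are upper semicontinuous and left ones are lower semicontinuous. Since $\psi$ is continuous and increasing, the first claim follows. By (1), $\mathrm{CoVaR}\ge s$ means $\mathbb P(S<s,A)\le\beta(1-\alpha)$, and we have $\mu_C(N_s)=\alpha+\mathbb P(S<s,A)$. Similarly, $\mathrm{CoVaR}^-\le s$ means $\mathbb P(S>s,A)\le1-\nu$, and this probability is $\mu_C(E_s)=\mu_{\widehat C}(\widehat E_s)$. ∎

Both problems in (3) therefore reduce to finding the range of $\kappa$ on a class $\mathcal C(N,\nu)$.

## 3 CoVaR and CoES under marginal and correlation constraints

### 3.1 The greatest copula

For an open lower set $N$ and $c\in[0,1)$, define on $[0,1]^2$

$$H_{N,c}(u,v)=\min\Big\{u,\ v,\ c+\inf_{(a,b)\in N}\big[(u-a)_++(v-b)_+\big]\Big\}. \tag{4}$$

The infimum is the $\ell^1$-distance from $(u,v)$ to $N$, and it is $+\infty$ if $N$ is empty. The next lemma will be used with $c=\nu$ and with $c=0$.

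**Lemma 3.1.** The function $H_{N,c}$ is the distribution function of a substochastic measure $\gamma_{N,c}$ with $\gamma_{N,c}(N)\le c$. Every substochastic measure $\gamma$ with $\gamma(N)\le c$ has distribution function at most $H_{N,c}$.

**Proof.** Write $H=H_{N,c}$, and let $\Gamma$ be the distribution function of such a measure $\gamma$. For $(a,b)\in N$ we have $\Gamma(a,b)\le\gamma(N)\le c$. The Lipschitz property gives $\Gamma(u,v)\le c+(u-a)_++(v-b)_+$. Since also $\Gamma(u,v)\le\min\{u,v\}$, we get $\Gamma\le H$.

Next we show that $H$ is 2-increasing. It is the infimum of the family consisting of the two coordinate functions and the functions

$$h_{a,b}(u,v)=c+(u-a)_++(v-b)_+,\qquad (a,b)\in N.$$

Each member is a function of $u$ plus a function of $v$. Fix $u<u'$ and $v<v'$. Let $\Delta_1h\in[0,u'-u]$ and $\Delta_2h\in[0,v'-v]$ be the increments of a member $h$ in its two arguments. We claim that any two members $h$ and $g$ satisfy

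$$H(u',v)+H(u,v')\le h(u,v)+g(u',v'). \tag{5}$$

*Case 1:* $\Delta_1h\le\Delta_1g$. The right side of (5) is at least $h(u',v)+g(u,v')$, which proves (5).

*Case 2:* $\Delta_2h\le\Delta_2g$. The right side is at least $h(u,v')+g(u',v)$, which again proves (5).

*Case 3:* $\Delta_1h>\Delta_1g$ and $\Delta_2h>\Delta_2g$. A coordinate function has one zero increment and one maximal increment, so neither $h$ nor $g$ is a coordinate function. Thus $h=h_{a,b}$ and $g=h_{a',b'}$ with $a<a'$ and $b<b'$. Hence $h\ge g$, and the right side is at least $g(u,v)+g(u',v')=g(u',v)+g(u,v')$.

Taking infima over $h$ and $g$ in (5) shows that $H$ is 2-increasing. It vanishes on the axes and is 1-Lipschitz in each argument. It is therefore the distribution function of a substochastic measure $\gamma_{N,c}$.

Finally, $H(c,c)=c$. The square $[0,c]^2$ thus uses all the marginal mass available on $[0,c]$, and the rest of $\gamma_{N,c}$ lies in $(c,1)^2$. If $(a,b)\in N$ and $a,b>c$, then $H(a,b)\le c$, so $(c,a]\times(c,b]$ is a null set. Countably many such rectangles cover $N\cap(c,1)^2$. Hence $\gamma_{N,c}(N)\le c$. ∎

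**Theorem 3.1.** Let $N$ be an open lower set and $\nu\in(0,1)$. The following statements are equivalent:

(a) $\mathcal C(N,\nu)$ is nonempty;

(b) $a+b\le1+\nu$ for all $(a,b)\in N$;

(c) $H_{N,\nu}$ is a copula.

If they hold, then $H_{N,\nu}$ is the pointwise greatest element of $\mathcal C(N,\nu)$, and $C^\nu\in\mathcal C(N,\nu)$.

**Proof.** If $C\in\mathcal C(N,\nu)$ and $(a,b)\in N$, then $a+b-1\le C(a,b)\le\nu$. So (a) implies (b). Under (b), formula (4) gives $H_{N,\nu}(1,1)=1$. A substochastic measure of mass one has uniform marginals, so (c) holds. Under (c), Lemma 3.1 shows that $H_{N,\nu}$ belongs to $\mathcal C(N,\nu)$ and dominates all its elements. In particular, (a) holds.

Since $N$ is open, the inequality in (b) is strict. Hence $N$ misses the line $u+v=1+\nu$, on which $C^\nu$ puts mass $1-\nu$. ∎

**Remark 3.1.** There is no least element in general. Take $N=\{a+b<5/4\}$ and $\nu=3/4$. Let $C_1$ be the copula under which $U+V$ equals $3/4$, $5/4$ and $1$ for $U$ in $(0,1/4)$, $(1/4,1/2)$ and $(1/2,1)$, respectively. Both $C_1$ and its transpose belong to $\mathcal C(N,\nu)$. Their pointwise minimum is $C^C$, which does not.

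### 3.2 The least value of Kendall's tau

For an open lower set $N$, put

$$N^0=N\cup\{(a,b)\in(0,1)^2:a+b<1\},\qquad K(t)=\gamma_{N^0,0}\{(u,v):u+v\le1+t\},$$

and

$$\tau_*(N,\nu)=4\int_0^1\big(1-\nu-K(t)\big)_+\,\mathrm dt-1. \tag{6}$$

**Theorem 3.2.** If $\mathcal C(N,\nu)$ is nonempty, then

$$\{\tau(C):C\in\mathcal C(N,\nu)\}=\big[\tau_*(N,\nu),\ \tau(H_{N,\nu})\big].$$

**Proof.** The left side is an interval by convexity and continuity, and Theorem 3.1 gives its right endpoint. We find the left endpoint in three steps. Write $q=1-\nu$, $w(u,v)=u+v-1$ and $\gamma^0=\gamma_{N^0,0}$.

*Step 1: every $C\in\mathcal C(N,\nu)$ dominates some $C'\in\mathcal C(N^0,\nu)$.*

Let $C'$ minimize $\int uv\,\mathrm d\mu_{C'}$ over the compact set of elements of $\mathcal C(N,\nu)$ that lie below $C$. Suppose that $\mu_{C'}(N^0\setminus N)>0$. Then there are $a,b$ with $a+b<1$ such that $R_1=((0,a]\times(0,b])\setminus N$ has positive mass. The rectangle $R_2=(a,1)\times(b,1)$ has mass at least $1-a-b>0$.

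Let $(U_1,V_1)$ and $(U_2,V_2)$ be independent, with the conditional laws of $\mu_{C'}$ on $R_1$ and $R_2$. For small $\varepsilon>0$, remove $\varepsilon$ times each of these laws from $\mu_{C'}$, and add $\varepsilon$ times the laws of $(U_1,V_2)$ and $(U_2,V_1)$. The marginals do not change.

Both new points dominate $(U_1,V_1)\notin N$, so they lie outside $N$. Since $U_1<U_2$ and $V_1<V_2$, the new copula lies below $C'$. Its product moment is smaller by $\varepsilon\,\mathbb E[(U_2-U_1)(V_2-V_1)]>0$, which contradicts the choice of $C'$. Hence $\mu_{C'}(N^0)=\mu_{C'}(N)\le\nu$.

*Step 2: the lower bound.*

By Theorem 3.1(b) and (4), the total mass of $\gamma^0$ is at least $q$. Also $w\ge0$ almost everywhere under $\gamma^0$, because $\gamma^0(N^0)=0$. Let $\lambda\in[0,1]$ be the smallest number with $K(\lambda)\ge q$, and put

$$m=\int_0^\lambda(q-K(t))\,\mathrm dt.$$

Then $\tau_*(N,\nu)=4m-1$.

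Take $C$ and $C'$ as in Step 1. Restrict $\mu_{C'}$ to the complement of $N^0$, and scale it down to a measure $\gamma$ of mass $q$. By Lemma 3.1, the distribution function of $\gamma$ is at most that of $\gamma^0$. Since

$$(\lambda-w(u,v))_+=\int_{\mathbb R}\mathbb 1_{\{u\le t,\ v\le1+\lambda-t\}}\,\mathrm dt,$$

Fubini's theorem gives

$$\int w\,\mathrm d\gamma\ \ge\ \lambda q-\int(\lambda-w)_+\,\mathrm d\gamma\ \ge\ \lambda q-\int(\lambda-w)_+\,\mathrm d\gamma^0\ =\ m.$$

Using $C\ge C'\ge w_+$ and $\mu_{C'}\ge\gamma$, we obtain

$$\tau(C)\ge\tau(C')\ge4\int w\,\mathrm d\gamma-1\ge4m-1.$$

*Step 3: the bound is attained.*

Take the restriction of $\gamma^0$ to $\{w<\lambda\}$. Add the fraction of its restriction to $\{w=\lambda\}$ that brings the mass to $q$. The resulting measure $\gamma^*$ satisfies $\int w\,\mathrm d\gamma^*=m$.

Let $\gamma_1$ be the countermonotone measure with the marginals of $\gamma^*$. Then $\int w\,\mathrm d\gamma_1=m$, since $w$ is affine. The distribution function of $\gamma_1$ is at most that of $\gamma^*$, which vanishes on $N^0$. Hence $\gamma_1(N^0)=0$, and in particular $\gamma_1$ lives on $\{w\ge0\}$.

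Let $\gamma_2$ be the countermonotone measure of mass $\nu$ whose marginals are Lebesgue measure minus those of $\gamma_1$. For $t\in(0,1)$ we have $\gamma_1\{u>t\}+\gamma_1\{v>1-t\}\ge q$, because $\gamma_1$ lives on $\{w\ge0\}$ and has atomless marginals. Therefore

$$\gamma_2\{u>t,\ v>1-t\}=\big(1-\gamma_1\{u>t\}-\gamma_1\{v>1-t\}-\nu\big)_+=0.$$

So $\gamma_2$ lives on $\{w\le0\}$.

The measure $\gamma_1+\gamma_2$ defines a copula $C\in\mathcal C(N,\nu)$. For $\gamma_1$-almost every $(u,v)$, neither measure charges $(u,1]\times(v,1]$, so $C(u,v)=w(u,v)$. For $\gamma_2$-almost every $(u,v)$, neither measure charges $[0,u)\times[0,v)$, so $C(u,v)=0$. Thus $\int C\,\mathrm d\mu_C=m$ and $\tau(C)=\tau_*(N,\nu)$. ∎

### 3.3 Worst-case and best-case CoVaR

For $s\in\mathbb R$, define

$$C_s^+(u,v)=\min\Big\{u,\ v,\ \nu+\inf_{(a,b)\in N_s}\big[(u-a)_++(v-b)_+\big]\Big\},$$

$$C_s^-(u,v)=\min\Big\{u,\ v,\ u+v-\nu+\inf_{(a,b)\in E_s}\big[(a-u)_++(b-v)_+\big]\Big\},$$

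and

$$I^+=\{s:a+b\le1+\nu\text{ on }N_s\},\qquad I^-=\{s:a+b\ge\nu\text{ on }E_s\}.$$

Here $C_s^+=H_{N_s,\nu}$, and $C_s^-$ is the image of $H_{\widehat E_s,1-\nu}$ under $C\mapsto\widehat C$. By Theorem 3.1, $C_s^\pm$ is a copula for $s\in I^\pm$.

**Theorem 3.3.** Let $F$ and $G$ be continuous, and let $\psi$ be continuous and increasing.

(i) Let $\kappa$ be a correlation functional and $\kappa(C^\nu)\le r\le\kappa(C^M)$. Then

$$\max_{\kappa(C)=r}\mathrm{CoVaR}^C_{\alpha,\beta}(S|X)=\max\{s\in I^+:\kappa(C_s^+)\ge r\},$$

$$\min_{\kappa(C)=r}\mathrm{CoVaR}^{-,C}_{\alpha,\beta}(S|X)=\min\{s\in I^-:\kappa(C_s^-)\ge r\}.$$

Each bound is attained by a mixture of $C^\nu$ and the corresponding $C_s^\pm$. If the constraint is $\kappa(C)\ge r$, the same formulas hold for every $r\le\kappa(C^M)$.

(ii) For every $r\in[-1,1]$,

$$\max_{\tau(C)=r}\mathrm{CoVaR}^C_{\alpha,\beta}(S|X)=\max\{s\in I^+:\tau_*(N_s,\nu)\le r\le\tau(C_s^+)\},$$

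$$\min_{\tau(C)=r}\mathrm{CoVaR}^{-,C}_{\alpha,\beta}(S|X)=\min\{s\in I^-:\tau_*(\widehat E_s,1-\nu)\le r\le\tau(C_s^-)\}.$$

**Proof.** By Proposition 2.1, $\mathrm{CoVaR}$ is upper semicontinuous in $C$ and $\mathrm{CoVaR}^-$ is lower semicontinuous. The constraint sets are nonempty and compact, so the extrema are attained.

The worst-case value is at least $s$ if and only if $\mathcal C(N_s,\nu)$ contains a copula satisfying the constraint. By Theorem 3.1, this requires $s\in I^+$ and $\kappa(C_s^+)\ge r$. Conversely, suppose that these two conditions hold. Then $C_s^+$ itself satisfies $\kappa(C)\ge r$. If also $\kappa(C^\nu)\le r$, then some mixture of $C^\nu$ and $C_s^+$ satisfies $\kappa(C)=r$, and it lies in $\mathcal C(N_s,\nu)$. This proves the first formula of (i) under both constraints. The first formula of (ii) follows in the same way from Theorem 3.2.

For the best case, apply the same argument to $\widehat C$ and $\mathcal C(\widehat E_s,1-\nu)$, and note that $C\mapsto\widehat C$ sends $C^{1-\nu}$ to $C^\nu$. ∎

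The classes in Proposition 2.1 are nested in $s$. Each bound is thus the solution of a monotone problem in one real variable.

**Remark 3.2.** The threshold $\kappa(C^\nu)$ is $-(2\nu-1)^2$ for Kendall's tau and $6\nu(1-\nu)-1$ for Spearman's rho. The latter is negative for $\nu\ge0.79$. For the Pearson correlation, the threshold depends on $F$ and $G$ and may be positive.

**Remark 3.3.** Points with $a<\alpha$ do not affect $C_s^+$ or $I^+$, since $\nu+(u-a)_+\ge u$ and $a+b\le1+\nu$ for them. In the setting of (i), the worst-case $\mathrm{CoVaR}_{\alpha,\beta}$ therefore equals the worst-case VaR at level $\nu$, as it does in the moment problem of Ref. [3]. The best cases differ; see Section 4.1.

**Remark 3.4.** Replacing $Y$ by $-Y$ changes the sign of $\tau$. Part (ii) therefore also covers functions that increase in $X$ and decrease in $Y$, such as the hedged position $X-Y$.

### 3.4 Worst-case and best-case CoES

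We now take $S=Y$, as in problem (6) of Ref. [3]. For $\alpha\in(0,1)$, it is known that $\mathrm{CoES}^C_{\alpha,\beta}(Y|X)$ increases in $C$. It is at most

$$\mathrm{ES}_\nu(Y)=\frac1{1-\nu}\int_\nu^1G^{-1}(t)\,\mathrm dt;$$

see Ref. [20] and Ref. [3, Propositions 2.1 and 2.2]. It is also continuous in $C$, because the law of $Y$ given $A$ is weakly continuous in $C$ and is bounded by $(1-\alpha)^{-1}$ times the law of $Y$.

We need two families of copulas, neither of which depends on $G$. Let $\theta\in[0,\infty]$ and $a\in[0,\alpha]$.

- Let $B=\{\alpha<U<\alpha+1-\nu\}$. Under $P_\theta$, the variable $V$ is the uniform rank of $\theta\mathbb 1_B-X$.
- Under $Q_{a,\theta}$, we have $V=U$ for $U\in(0,a)$ and $V=U-\alpha+a$ for $U\in(\alpha,\nu)$. For the remaining values of $U$, the variable $V$ fills $(a+\nu-\alpha,1)$ in the increasing order of $X-\theta\mathbb 1_{\{U>\nu\}}$.

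For $\theta=\infty$, we order first by the indicator term and then by the other term. Ties have probability zero because $F$ is continuous. By dominated convergence, the ranks, and hence the copulas, are continuous in $\theta\in[0,\infty]$.

**Theorem 3.4.** Let $F$ and $G$ be continuous with finite variances, $\alpha,\beta\in(0,1)$, and $r\in[\rho(C^C),\rho(C^M)]$.

(i) If $r\ge\rho(P_\infty)$, then $\max_{\rho(C)=r}\mathrm{CoES}^C_{\alpha,\beta}(Y|X)=\mathrm{ES}_\nu(Y)$. Otherwise $\rho(P_\theta)=r$ for some finite $\theta$, and

$$\max_{\rho(C)=r}\mathrm{CoES}^C_{\alpha,\beta}(Y|X)=\mathbb E^{P_\theta}[Y\mid B].$$

(ii) We have

$$\min_{\rho(C)=r}\mathrm{CoES}^C_{\alpha,\beta}(Y|X)=\min_{a,\theta}\big\{\mathbb E^{Q_{a,\theta}}[Y\mid U>\nu]:\rho(Q_{a,\theta})\ge r\big\}.$$

**Proof.** By (2), CoES is the mean of $Y$ over the part of $A$, of probability $1-\nu$, on which $V$ is largest.

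(i) Under $P_\theta$, the variable $V$ decreases in $U$ on $A$, so this part is $B$. Under $P_\infty$ we have $B=\{V>\nu\}$, and CoES equals $\mathrm{ES}_\nu(Y)$. Mixtures of $P_\infty$ and $C^M$ then prove the first assertion.

Let $r<\rho(P_\infty)$. Since $P_0=C^C$, there is a finite $\theta$ with $\rho(P_\theta)=r$. Take any $C$ with $\rho(C)=r$. Replace the conditional law of $(U,V)$ given $A$ by the countermonotone law with the same marginals, and call the new copula $C'$. This preserves CoES and does not increase $\mathbb E[XY]$. Hence

$$\theta(1-\nu)\mathrm{CoES}^C-\mathbb E^C[XY]\le\mathbb E^{C'}[(\theta\mathbb 1_B-X)Y]\le\mathbb E^{P_\theta}[(\theta\mathbb 1_B-X)Y].$$

The last inequality holds because the two factors are comonotone under $P_\theta$. Since $\mathbb E^C[XY]=\mathbb E^{P_\theta}[XY]$, the claim follows if $\theta>0$. If $\theta=0$, then $C=C^C=P_0$ by Hoeffding's formula.

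(ii) We first show that every $C$ has the same CoES as some $Q_{a,\theta}$ with $\rho(Q_{a,\theta})\ge\rho(C)$. Make $(U,V)$ comonotone within $A$ and within $A^c$, keeping the conditional marginals. This preserves CoES and does not decrease $\rho$, so we may assume that $C$ has this form.

Choose $v_0$ with $\mathbb P(A,V\le v_0)=\nu-\alpha$, and put $a=v_0-(\nu-\alpha)\in[0,\alpha]$. Then, almost surely,

$$\{V\le v_0\}=\{U\in(0,a)\cup(\alpha,\nu)\},$$

both under $C$ and under every $Q_{a,\theta}$. For all these copulas, CoES is therefore $\mathbb E[Y\mid U>\nu]$.

Among the values of $V$ above $v_0$, the event $\{U>\nu\}$ receives the largest ones under $Q_{a,0}$ and the smallest ones under $Q_{a,\infty}$. By continuity, some $Q_{a,\theta}$ has the same CoES as $C$.

Suppose that this $\theta$ is finite. Under $Q_{a,\theta}$, the variables $X-\theta\mathbb 1_{\{U>\nu\}}$ and $Y$ are comonotone within $\{V\le v_0\}$ and within $\{V>v_0\}$. Their product moment is thus at least its value under $C$. The indicator terms agree, so $\rho(Q_{a,\theta})\ge\rho(C)$.

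Suppose that $\theta=\infty$. Since $G^{-1}$ is strictly increasing, $\{U>\nu\}$ must receive the smallest values above $v_0$ under $C$ as well. Comonotonicity within $A$ and $A^c$ then forces $C=Q_{a,\infty}$.

Applying this to an optimal $C$ shows that the left side in (ii) is one of the values on the right side. Conversely, if $\rho(Q_{a,\theta})\ge r$, then some mixture of $Q_{a,\theta}$ and $C^C$ has correlation $r$. This mixture lies below $Q_{a,\theta}$, so its CoES is no larger. ∎

## 4 Examples

### 4.1 VaR and CoVaR with uniform marginals

Let $X$ and $Y$ be uniform on $(0,1)$, let $S=X+Y$, and suppose that $\tau(C)=r$.

*Worst case.* Here $I^+=(-\infty,1+\nu]$. For $s\le2\nu$ we have $C_s^+=C^M$. For $2\nu\le s\le1+\nu$, the copula $C_s^+$ has $V=s-U$ on $(\nu,s-\nu)$ and $V=U$ elsewhere. Hence $\tau(C_s^+)=1-2(s-2\nu)^2$.

For $1\le s\le1+\nu$, the measure $\gamma_{N_s^0,0}$ lives on the line $u+v=s$. So (6) gives $\tau_*=4(1-\nu)(s-1)-1$. For $s\le1$ we have $\tau_*=-1$. By Theorem 3.3(ii), for all $r\in[-1,1]$,

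$$\max_{\tau(C)=r}\mathrm{CoVaR}^C_{\alpha,\beta}(S|X)=\min\Big\{1+\frac{1+r}{4(1-\nu)},\ \ 1+\nu,\ \ 2\nu+\sqrt{\frac{1-r}2}\Big\}. \tag{7}$$

As $r$ grows, this value first increases, then stays constant, and finally decreases.

*Best case.* Here $I^-=[\nu,\infty)$. Put $\delta=\nu-\alpha$. For $\alpha+\nu\le s\le2\nu$, the copula $C_s^-$ has $V=s-U$ on $(s-\nu,\nu)$ and $V=U$ elsewhere, so $\tau(C_s^-)=1-2(2\nu-s)^2$.

For $\nu\le s\le\alpha+\nu$, it has $V=U+\delta$ on $(s-\nu,\alpha)$, $V=s-U$ on $(\alpha,\nu)$, and $V=U$ elsewhere. In this case $\tau(C_s^-)=1-2\delta^2-4\delta(\alpha+\nu-s)$. Hence, for $r\ge-(2\nu-1)^2$,

$$\min_{\tau(C)=r}\mathrm{CoVaR}^{-,C}_{\alpha,\beta}(S|X)=\begin{cases}2\nu-\sqrt{(1-r)/2},& r\ge1-2\delta^2,\\[4pt] \alpha+\nu-\min\Big\{\alpha,\dfrac{1-r-2\delta^2}{4\delta}\Big\},& r<1-2\delta^2.\end{cases} \tag{8}$$

*Comparison.* Let $\alpha=0$. By Ref. [9], the best pointwise lower bound implied by $\tau(C)=r$ is

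$$C(u,v)\ge\max\Big\{C^C(u,v),\ \tfrac12\Big(u+v-\sqrt{(u-v)^2+1-r}\Big)\Big\}.$$

Inserting it into the bounds of Refs. [6, 7] gives the VaR interval

$$\big[\,2\nu-\min\{\nu,\sqrt{1-r}\},\ \ 2\nu+\min\{1-\nu,\sqrt{1-r}\}\,\big].$$

For $r$ close to one, this is $\sqrt2$ times as wide as the sharp interval given by (7) and (8). It also misses the first term of (7). For $\nu=0.99$ and $r=0.5$, the lower bound is $0.99$ from the marginals alone and $1.27$ by the pointwise method. The sharp value is $1.48$.

### 4.2 VaR with Gaussian marginals

Let $X$ and $Y$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Take $S=X+Y$ and $\alpha=0$, and put $z=\Phi^{-1}(\nu)$.

For $0\le s\le2z$, place mass $\varphi(x)\,\mathrm dx$ at each of the points $(x,s-x)$ and $(s-x,x)$, for $x\in[s/2,z]$. Place the remaining mass on the diagonal. This is possible because $\varphi(s-x)\ge\varphi(x)$ on that interval. The resulting coupling satisfies $\mathbb P(S>s)=1-\nu$ and, for $x\le y$,

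$$\mathbb P(X\le x,\ Y>y)=\big(\nu-\Phi(\max\{y,s-x\})\big)_+ .$$

Every coupling with $\mathbb P(S>s)\le1-\nu$ gives at least this value, since $X>x$ and $Y>s-x$ imply $S>s$. The case $x\ge y$ is symmetric. The coupling therefore has copula $C_s^-$.

By Theorem 3.3(i), the best-case VaR for a Pearson correlation $r\ge\rho(C^\nu)$ is the root $s$ of

$$\int_{s/2}^{z}(2x-s)^2\varphi(x)\,\mathrm dx=1-r,$$

whenever this equation has a root in $(0,2z]$.

For $\nu=0.99$, the threshold satisfies $\rho(C^\nu)\le\varphi(z)^2/(\nu(1-\nu))<0.08$, because the covariances within the two blocks of $C^\nu$ are negative. For $r=0.9$, the best-case VaR is about $2.41$. The marginals alone give about $-0.03$, and the bivariate Gaussian model gives about $4.53$.

## 5 Conclusions

For two risks with continuous marginals and a continuous increasing aggregate, we have found the worst-case and best-case VaR and CoVaR for every value of Kendall's tau. For the Pearson and Spearman correlations, we have found them when the coefficient is bounded from below, or is prescribed at a value no smaller than that of $C^\nu$. Under finite variances, we have also found both extremes of $\mathrm{CoES}_{\alpha,\beta}(Y|X)$ for every attainable Pearson correlation.

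We do not have explicit CoVaR bounds for a general aggregate when a Pearson or Spearman correlation is prescribed below the threshold. Remark 3.1 shows that they cannot in general come from a least copula. The CoES of a sum, and systems with more than two prescribed marginals, are not covered either.
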